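\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{oss}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}

\title{Bilinear control of parabolic evolution equations to free trajectories.
Minimal time and application to the Fokker--Planck equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equation
\[
u'(t)+Au(t)+p(t)Bu(t)=0,
\]
where $A$ is nonnegative and self-adjoint with compact resolvent, $B$ is bounded from $D(A^{1/2})$ into its dual, and $p$ is a scalar control. Earlier theorems give local exact controllability to eigensolutions. We assume a weak gap condition, together with lower bounds on the spacings of the eigenvalues and on the Fourier coefficients of $B\varphi_j$, where $\varphi_j$ is an eigenfunction. We prove local exact controllability to \emph{every} free trajectory whose lowest mode is $\varphi_j$, in every time larger than an explicit number $T_*$. Under the usual gap and polynomial rank conditions, $T_*=0$. Examples show that $T_*$ cannot be lowered in general, and that without the weak gap condition the conclusion may fail in every time. The applications include the one-dimensional Fokker--Planck equation with linear drift and perfectly reflecting walls.
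\end{abstract}

\section{Introduction}

This paper concerns the control system
\begin{equation}\label{u}
\begin{cases}
u'(t)+Au(t)+p(t)Bu(t)=0,& t\in(0,T),\\
u(0)=u_0,
\end{cases}
\end{equation}
in a real Hilbert space $X$. Here
\begin{itemize}
\item[i)] $A$ is nonnegative and self-adjoint with compact resolvent, and has eigenvalues $\lambda_1\le\lambda_2\le\dots$ and orthonormal eigenfunctions $\varphi_1,\varphi_2,\dots$;
\item[ii)] $B$ is a linear operator, which may be as strong as $A$;
\item[iii)] the control $p$ is a real function of time.
\end{itemize}
For bounded $B$, the states that can be reached with square-integrable controls form a set with empty interior (Ball, Marsden and Slemrod \cite{bms}). One therefore asks for controllability to trajectories: given a free solution $\bar u(t)=e^{-tA}\bar u_0$ and a datum $u_0$ near $\bar u_0$, find $p$ such that $u(T)=\bar u(T)$.

Alabau-Boussouira, Cannarsa and Urbani solved this problem for the eigensolutions $\psi_j(t)=e^{-\lambda_jt}\varphi_j$. They call the pair $\{A,B\}$ \emph{$j$-null controllable} in time $\tau$ if every $y_0\in X$ can be driven to $y(\tau)=0$ along
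\begin{equation}\label{linj}
y'+Ay+p(t)B\varphi_j=0,\qquad y(0)=y_0,
\end{equation}
with $\norm{p}_{L^2(0,\tau)}\le N(\tau)\norm{y_0}$. Their hypothesis is that this holds for all $\tau>0$ and that, for some $\nu,T_0>0$,
\begin{equation}\label{cost}
N(\tau)\le e^{\nu/\tau},\qquad 0<\tau\le T_0 .
\end{equation}
In \cite{acue} they deduce local exact controllability to $\psi_j$, in any time, for bounded $B$. The main theorem of \cite{acu}, which is our starting point, does the same for the ground state solution $\psi_1$ when $B$ is bounded from $D(A^{1/2})$ into $X$ and $u_0$ is close to $\varphi_1$ in $D(A^{1/2})$. In the applications, \eqref{cost} is derived from the gap and rank conditions
\begin{equation}\label{usual}
\sqrt{\lambda_{k+1}}-\sqrt{\lambda_k}\ge\alpha,\qquad
|\langle B\varphi_j,\varphi_k\rangle|\ge b(1+\lambda_k)^{-q}\qquad(k\ge1),
\end{equation}
where $\alpha,b,q>0$.

Related results cover a nonlinear heat equation near an equilibrium \cite{bm}, networks \cite{cdu}, spectra with a two-term Weyl law \cite{bd}, and small-time global control to the ground state on the circle with several inputs \cite{dpu}. In all of them the exact target is an eigensolution or an equilibrium. Non-stationary trajectories of the Fokker--Planck equation are reached in \cite{dl}, but with controls that depend also on the space variable.

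Since \eqref{u} is irreversible, reaching $\psi_j$ is of no help in reaching another trajectory. Moreover, the linearization along $\bar u$ leads to a moment problem for the functions $e^{\lambda_kt}\langle B\bar u(t),\varphi_k\rangle$, which involve all the exponents $\lambda_k-\lambda_m$. For $\lambda_k=k^2$ these exponents include all odd integers, so the corresponding exponentials have no biorthogonal family.

Our aim is to pass from eigensolutions to general free trajectories. After some preliminaries, we prove in Section \ref{Main} that \eqref{usual} implies local exact controllability, in any time, to every free trajectory whose lowest mode is $\varphi_j$. For $j=1$, this covers all $\bar u_0$ outside a hyperplane. Our main result, Theorem \ref{main}, needs less than \eqref{usual}. It allows clusters of boundedly many eigenvalues, other growth rates of the spectrum, and subexponentially small coefficients. In that generality it holds for $T>T_*$, with $T_*$ given by \eqref{Tstar}. Throughout, $B$ need only map $D(A^{1/2})$ boundedly into its dual, the data are measured in $X$, and the controls are bounded. With these three improvements, and without any gap condition, we also recover the theorem of \cite{acu} (Theorem \ref{eig}).

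Section \ref{Semi} removes the smallness of $u_0-\bar u_0$ in large time, for $j=1$ and data on the same side of $\varphi_1^\perp$. Section \ref{Sharp} shows that, among the pairs that satisfy all the hypotheses of the main theorem of \cite{acu}, neither the restriction on $T$ nor our gap condition can be omitted. In Section \ref{Appl} we apply the results, in one space dimension, to
\begin{itemize}
\item[a)] the Fokker--Planck equation with absorbing or perfectly reflecting walls, the second case having been left open in \cite{acu};
\item[b)] a control acting on the diffusion coefficient;
\item[c)] classical, fractional and degenerate heat equations.
\end{itemize}

Several of our tools are borrowed. The passage from the linearized equation to \eqref{u} is the iteration of \cite{acue,acu}, a relative of the source term method (\cite{ltt}, see also \cite{mar}). The use of the maximal term of a series comes from Wiman--Valiron theory \cite{hay}. Propagation of smallness for analytic functions is a familiar device in parabolic control \cite{ae}. The counterexamples rest on quadratic terms of definite sign, as do the obstructions in \cite{bm}. The main new ingredient is the observability inequality along a non-stationary trajectory, Proposition \ref{obs}.

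\section{Preliminaries}\label{Prel}

Let $(X,\langle\cdot,\cdot\rangle,\norm{\cdot})$ be a real, separable, infinite-dimensional Hilbert space. We always assume that
\begin{equation}\label{ipA}
A\text{ is self-adjoint and nonnegative, with compact resolvent.}
\end{equation}
Let $V=D(A^{1/2})$, with $\norm{x}_V^2=\norm{x}^2+\norm{A^{1/2}x}^2$, so that $V\subset X\subset V'$. The duality between $V'$ and $V$ is also written $\langle\cdot,\cdot\rangle$. Our standing assumption on $B$ is
\begin{equation}\label{ipB}
B\in\mathcal L(V,V'),\qquad \norm{B}_{\mathcal L(V,V')}\le C_B,\quad C_B\ge1 .
\end{equation}
In particular, the numbers $B_{lm}:=\langle B\varphi_m,\varphi_l\rangle$ satisfy
\begin{equation}\label{Blm}
|B_{lm}|\le C_B(1+\lambda_l)^{1/2}(1+\lambda_m)^{1/2}.
\end{equation}

We call $p$ \emph{admissible} if $\norm{p}_\infty\le1/(2C_B)$. In that case $\langle (I+A+p(t)B)x,x\rangle\ge\frac12\norm{x}_V^2$. By Lions' theorem \cite[Chapter 3]{lm}, for $w(s)\in X$ and $f\in L^2(s,s+\tau;V')$ the equation $w'+Aw+pBw=f$ has a unique solution in $L^2(s,s+\tau;V)\cap H^1(s,s+\tau;V')$, and this solution is continuous with values in $X$. It satisfies
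\[
\tfrac{d}{dt}\norm w^2+\tfrac12\norm w_V^2\le2\norm w^2+2\norm f_{V'}^2 .
\]
Hence, for $\tau\le1$ and an absolute constant $C_0\ge1$,
\begin{equation}\label{energy}
\sup_{[s,s+\tau]}\norm{w}+\norm{w}_{L^2(s,s+\tau;V)}\le C_0\big(\norm{w(s)}+\norm f_{L^2(s,s+\tau;V')}\big).
\end{equation}
We write $u(\cdot;u_0,p)$ for the solution of \eqref{u}. If $B\in\mathcal L(V,X)$ and $u_0\in V$, it coincides with the strict solution used in \cite{acu}, by uniqueness.

Some modes may be insensitive to the control, as happens when mass is conserved. Set
\[
\mathcal N=\{k:\ \langle Bx,\varphi_k\rangle=0\ \ \forall x\in V\},\qquad
X_0=\{x\in X:\ \langle x,\varphi_k\rangle=0\ \ \forall k\in\mathcal N\}.
\]
For $k\in\mathcal N$, the function $e^{\lambda_kt}\langle u(t),\varphi_k\rangle$ is constant. Thus $u_0-\bar u_0\in X_0$ is necessary for reaching $\bar u$, and then $u(t)-\bar u(t)\in X_0$ for all $t$. Under \eqref{usual} or $j$-null controllability, $X_0=X$.

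The next result adapts the iteration of \cite{acue,acu} to this setting.

\begin{prop}\label{iter}
Let $\bar u(t)=e^{-tA}\bar u_0$ with $\norm{\bar u_0}\le R$, $R\ge1$. Let $0\le S<T$ and $\nu,\kappa,T_0>0$. Suppose that, whenever $[s,s+\tau]\subset[S,T]$, $0<\tau\le T_0$ and $y_0\in X_0$, there is a control with $\norm p_\infty\le e^{\nu/\tau^\kappa}\norm{y_0}$ for which the solution of
\begin{equation}\label{lin}
y'+Ay+p(t)B\bar u(t)=0,\qquad y(s)=y_0,
\end{equation}
vanishes at time $s+\tau$. Put $T_1=\min\{1,T_0,T-S\}$ and $\Gamma=\Gamma_0/T_1^\kappa$, where $\Gamma_0$ is a suitable constant depending only on $\nu,\kappa,C_B,R$.

Then, for each $u_0\in\bar u_0+X_0$ with $\norm{u_0-\bar u_0}\le e^{-3\Gamma}$, there is an admissible $p$ such that $u(T;u_0,p)=\bar u(T)$ and $\norm p_\infty\le e^{\Gamma}\norm{u_0-\bar u_0}$.
\end{prop}

\begin{proof}
The difference $v=u-\bar u$ solves $v'+Av+pBv=-pB\bar u$. On $[s,s+\tau]$, use the control associated with $y_0=v(s)$, and suppose that it is admissible. By \eqref{energy},
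\[
\norm v_{L^2(s,s+\tau;V)}\le C_0\big(\norm{v(s)}+C_0C_BR\norm p_\infty\big).
\]
The function $w=v-y$ solves $w'+Aw=-pBv$ with $w(s)=0$, and $w(s+\tau)=v(s+\tau)$. A second use of \eqref{energy} gives
\begin{equation}\label{quad}
\norm{v(s+\tau)}\le C_1e^{2\nu/\tau^\kappa}\norm{v(s)}^2,\qquad C_1=2C_0^3C_B^2R .
\end{equation}
Let $\theta=(2/3)^{1/\kappa}$, $\tau_n=(1-\theta)\theta^nT_1$, $s_0=S$ and $s_{n+1}=s_n+\tau_n$. Choose $\Gamma_0=2\nu(1-\theta)^{-\kappa}+\log C_1$ and set $\gamma_n=(3/2)^n\Gamma$. Then $C_1e^{2\nu/\tau_n^\kappa}\le e^{\gamma_n}$.

Take $p=0$ on $(0,S)$ and put $\epsilon=e^{3\Gamma}\norm{u_0-\bar u_0}\le1$. We claim that $\norm{v(s_n)}\le\epsilon e^{-3\gamma_n}$. This holds for $n=0$. If it holds for $n$, the control on $[s_n,s_{n+1}]$ is bounded by $\epsilon e^{-2\gamma_n}\le1/(2C_B)$, and \eqref{quad} yields
\[
\norm{v(s_{n+1})}\le\epsilon^2e^{-5\gamma_n}\le\epsilon e^{-3\gamma_{n+1}}.
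\]
The concatenated control, extended by zero, is admissible and bounded by $\epsilon e^{-2\Gamma}$. By continuity $v(S+T_1)=0$, and so $v(T)=0$.
\end{proof}

We shall also need a classical form of propagation of smallness. A proof is given in Appendix \ref{App}.

\begin{lem}\label{small}
\emph{(i)} If $f$ is holomorphic and $|f|\le1$ on the closed disc $|z-z_0|\le5h$, then
\[
\sup_{|z-z_0|\le h}|f(z)|\le83\Big(\frac1h\int_0^{h/2}|f(z_0-x)|\,dx\Big)^{1/5}.
\]
\emph{(ii)} Let $0<w_0\le w_1$. There is $\kappa_0=\kappa_0(w_0,w_1)>0$ with the following property. Let $f$ be holomorphic with $|f|\le1$ in $\Omega=\{s_0<\re z<s_1\}$, where $w_0\le s_1-s_0\le w_1$. If $0<\eta\le\frac12\min\{1,w_0\}$, $z_*\in\Omega$, $|\im z_*|\le1$ and $\dist(z_*,\partial\Omega)\ge\eta$, then
\[
\int_{s_1-2\eta}^{s_1-\eta}|f(t)|\,dt\ge\frac\eta6\Big(\frac{|f(z_*)|}{300}\Big)^{\eta^{-\kappa_0}}.
\]
\end{lem}

\section{Main result}\label{Main}

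Fix $j\in\NN^*$ and set $\beta_k=\langle B\varphi_j,\varphi_k\rangle$. For some $\sigma\in(0,1)$, we make the following assumptions.
\begin{itemize}
\item[(G)] \emph{Weak gap condition.} The eigenvalues are simple, and there are $M\in\NN^*$ and $\alpha>0$ such that
\[
\lambda_{k+M}^{1-\sigma}-\lambda_k^{1-\sigma}\ge\alpha\qquad\forall k\in\NN^*.
\]
\item[(R)] \emph{Rank condition.} We have $\beta_k\ne0$ for $k\notin\mathcal N$. Moreover, there is $C_\rho>0$ such that, for all large $k$, $\beta_k\neq0$ and
\[
\rho_k:=\log^+\frac1{|\beta_k|}+\sum_{l<k}\log^+\frac1{\lambda_k-\lambda_l}\le C_\rho\lambda_k^\sigma .
\]
\end{itemize}
Second order operators on an interval correspond to $\sigma=1/2$. For $l\ge k$ we have $\lambda_l-\lambda_k\ge\lambda_l^\sigma(\lambda_l^{1-\sigma}-\lambda_k^{1-\sigma})$, so (G) gives
\begin{equation}\label{sep}
\lambda_l-\lambda_k\ge\alpha\Big\lfloor\frac{l-k}M\Big\rfloor\lambda_l^\sigma,\qquad l\ge k.
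\end{equation}
Define
\begin{equation}\label{Tstar}
T_*:=\inf_{n\ge1}\ \limsup_{k\to\infty}\ \frac{\rho_k+\rho_{k+1}+\dots+\rho_{k+n-1}}{\lambda_{k+n}-\lambda_k}.
\end{equation}
Taking $n=M$, we see that $0\le T_*\le MC_\rho/\alpha$, and that $T_*=0$ if $\rho_k=o(\lambda_k^\sigma)$. For $R\ge1$, let
\[
\mathcal C_j(R)=\big\{x\in X:\ \langle x,\varphi_m\rangle=0\text{ for }m<j,\quad 0<\norm x\le R\,|\langle x,\varphi_j\rangle|\big\}.
\]
The union of these cones over $R$ is the set of all $x$ whose lowest mode is $\varphi_j$.

\begin{thm}\label{main}
Assume \eqref{ipA}, \eqref{ipB}, \emph{(G)} and \emph{(R)}. For all $T>T_*$ and $R\ge1$ there exist $r,K>0$ with the following property. If
\[
\bar u_0\in\mathcal C_j(R),\qquad u_0\in\bar u_0+X_0,\qquad \norm{u_0-\bar u_0}\le r\norm{\bar u_0},
\]
then there is an admissible control $p\in L^\infty(0,T)$ such that
\[
u(T;u_0,p)=e^{-TA}\bar u_0,\qquad \norm p_\infty\le K\,\frac{\norm{u_0-\bar u_0}}{\norm{\bar u_0}} .
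\]
\end{thm}

The next corollary relates our assumptions to those of \cite{acue,acu}.

\begin{cor}\label{cor}
Assume \eqref{ipA} and \eqref{ipB}.
\begin{itemize}
\item[(a)] Suppose that $\{A,B\}$ is $j$-null controllable with cost \eqref{cost}, and that $\sqrt{\lambda_{k+M}}-\sqrt{\lambda_k}\ge\alpha>0$ for some $M$ and all $k$. Then Theorem \ref{main} applies, with $\sigma=1/2$ and $X_0=X$.
\item[(b)] Suppose that \emph{(G)} holds, that $\beta_k\ne0$ for $k\notin\mathcal N$, and that $\min\{|\beta_k|,\lambda_k-\lambda_{k-1}\}\ge\lambda_k^{-q}$ for some $q>0$ and all large $k$. Then Theorem \ref{main} applies with $T_*=0$. This is the case under \eqref{usual}.
\end{itemize}
\end{cor}

When the target is an eigensolution, no gap condition is needed. The following statement contains the main theorem of \cite{acu}, up to the values of the constants.

\begin{thm}\label{eig}
Assume \eqref{ipA} and \eqref{ipB}, and let $\{A,B\}$ be $j$-null controllable with cost \eqref{cost}. There is $\Gamma_1>0$ such that the following holds for every $T>0$, with $\Gamma=\Gamma_1/\min\{T,1\}$. Each $u_0\in X$ with $\norm{u_0-\varphi_j}\le e^{-3\Gamma}$ is steered to $\psi_j(T)$ in time $T$ by an admissible control with $\norm p_\infty\le e^\Gamma\norm{u_0-\varphi_j}$.
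\end{thm}

\begin{oss}
The minimal times of autonomous linear problems \cite{dol,abgt,bbm} compare quantities like $\rho_k$ with the size of the eigenvalues, and (R) implies $\rho_k/\lambda_k\to0$. Formula \eqref{Tstar} compares $\rho_k$ with their spacing instead. We make no claim for $T=T_*$, nor for targets generated by a nonzero control. The radius $r$ in Theorem \ref{main} is not explicit, because one step of the proof uses compactness.
\end{oss}

\subsection{Proof of Theorem \ref{main}}

Fix numbers $T_*<S_1<S_2<S_3<S<T$. Constants may depend on these numbers and on $A,B,j,R$, but not on $\bar u_0$. From (G) and \eqref{sep} we get, for $W\ge1$ and $\lambda_k\ge1$,
\begin{equation}\label{count}
\#\{l:\lambda_l\le W\}\le CW^{1-\sigma},\qquad
\#\{l:|\lambda_l-\lambda_k|\le W\}\le C(1+W\lambda_k^{-\sigma}).
\end{equation}
In particular $\sum_l(1+\lambda_l)^{-1}<\infty$.

Since \eqref{u} is linear in the state, we may assume that
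\begin{equation}\label{c}
\bar u_0=\sum_{m\ge j}c_m\varphi_m,\qquad c_j=1,\qquad\sum_m c_m^2\le R^2 .
\end{equation}
Put $\omega_m=\lambda_m-\lambda_j\ge0$ for $m\ge j$. To a real sequence $a=(a_l)$ we associate
\[
F(z)=\sum_{l\ge1}\sum_{m\ge j}a_lc_mB_{lm}\,e^{(\lambda_l-\omega_m)z},\qquad
\mm(t)=\sup_l|a_l|e^{\lambda_lt}.
\]
For finitely supported $a$ and $t>0$,
\begin{equation}\label{dual}
e^{-\lambda_jt}F(t)=\sum_la_le^{\lambda_lt}\langle B\bar u(t),\varphi_l\rangle,
\end{equation}
which is the observation dual to \eqref{lin}. By \eqref{Blm} and \eqref{count}, if $\mm(t)<\infty$ the series converges absolutely and $F$ is holomorphic in $0<\re z<t$. Likewise, for $0<h\le1$,
\begin{equation}\label{upper}
|F(z)|\le Ch^{-2}\,\mm(t+h)\qquad\text{if } S/4\le\re z\le t .
\end{equation}

We shall study $F$ on vertical lines. Given $t\ge S_3$ and $k$ with $\lambda_k\ge1$, write
\begin{equation}\label{vert}
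e^{-i\lambda_ks}F(t+is)=\sum_{l,m}x_l\,g_{lm}\,e^{i\xi_{lm}s},
\end{equation}
where
\[
x_l=a_le^{\lambda_lt},\qquad g_{lm}=c_mB_{lm}e^{-\omega_mt},\qquad\xi_{lm}=\lambda_l-\lambda_k-\omega_m .
\]
Note that $g_{kj}=\beta_k$ and $\xi_{kj}=0$, and that $\xi_{lm}<0$ for every other pair with $l\le k$. Since $1+\lambda_l\le(1+\lambda_k)(1+|\xi_{lm}|)(1+\omega_m)$, estimate \eqref{Blm} gives
\begin{equation}\label{g}
|g_{lm}|\le\pi_{lm}\,\lambda_k^2\,(1+|\xi_{lm}|)^2e^{-S_2\omega_m},\qquad
\pi_{lm}:=C\,\frac{(1+\omega_m)^3e^{-(S_3-S_2)\omega_m}}{1+\lambda_l}.
\end{equation}
The numbers $\pi_{lm}$ do not depend on $k$ or $t$, and $\sum_{l,m}\pi_{lm}<\infty$.

\subsubsection{Choice of a dominant mode}

A mode $l>k$ can interfere with the term $x_k\beta_k$ in \eqref{vert}, but only with a weight of order $e^{-S_2(\lambda_l-\lambda_k)}$. We look for an index $k$ at which this interference is negligible. This is the only place where the value of $T_*$ is used.

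\begin{lem}\label{select}
There exist $\varepsilon,K_1>0$ such that the following holds for all large $k_0$. If $|x_{k_0}|=\sup_{l\ge k_0}|x_l|=1$, there is $k\ge k_0$ with
\begin{gather}
\lambda_k\le2\lambda_{k_0},\qquad |x_k|\,e^{-\rho_k-\varepsilon\lambda_k^\sigma}\ge e^{-K_1\lambda_k^\sigma},\label{sel1}\\
|x_l|\,e^{-S_2(\lambda_l-\lambda_k)}\le|x_k|\,e^{-\rho_k-\varepsilon\lambda_k^\sigma}\qquad\forall\,l>k.\label{sel2}
\end{gather}
\end{lem}

\begin{proof}
By \eqref{Tstar}, there is $n$ such that $\rho_k+\dots+\rho_{k+n-1}\le S_1(\lambda_{k+n}-\lambda_k)$ for all large $k$. Adding consecutive blocks, we get the same for multiples of $n$, so we may assume $n\ge M$. Let $\varepsilon=\alpha(S_2-S_1)/n$ and $\delta_i=\rho_i+\varepsilon\lambda_i^\sigma$. By \eqref{sep},
\[
\delta_{k_0}+\dots+\delta_{k_0+n-1}\le S_2(\lambda_{k_0+n}-\lambda_{k_0}).
\]
For $l\ge k_0$ define
\[
w_l=\sum_{k_0\le i<\min\{l,\,k_0+n\}}\delta_i\;-\;S_2(\lambda_l-\lambda_{k_0}).
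\]
Then $w_{k_0}=0$, and $w_l\le0$ for $l\ge k_0+n$. Hence $\sup_{l\ge k_0}|x_l|e^{w_l}$ is at least $1$, and it is attained at some $k<k_0+n$. For $l>k$ we have $w_l-w_k\ge\delta_k-S_2(\lambda_l-\lambda_k)$, which gives \eqref{sel2}. From $|x_k|e^{w_k}\ge1$ and (R),
\[
S_2(\lambda_k-\lambda_{k_0})+\log\frac1{|x_k|}+\delta_k\le\sum_{i=k_0}^k\delta_i\le K_1\lambda_k^\sigma,\qquad K_1:=n(C_\rho+\varepsilon).
\]
The three terms on the left are nonnegative and $\sigma<1$, so \eqref{sel1} follows for large $k_0$.
\end{proof}

\subsubsection{Unique continuation}

\begin{lem}\label{uc}
Suppose that $\mm(S)<\infty$ and that $a_l=0$ for $l\in\mathcal N$. If $F$ vanishes on a subinterval of $(0,S)$, then $a=0$.
\end{lem}

\begin{proof}
By analyticity, $F$ vanishes on the line $\re z=S_3$. Take $t=S_3$ in \eqref{vert} and compute the mean value over $s\in\RR$. For every $k$ we obtain
\begin{equation}\label{bohr}
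x_k\beta_k=-\sum_{l>k,\ \omega_m=\lambda_l-\lambda_k}x_lg_{lm}.
\end{equation}
Suppose that $a$ has infinite support. Since $x_l\to0$, there are arbitrarily large $k_0$ with $|x_{k_0}|=\sup_{l\ge k_0}|x_l|>0$. Apply Lemma \ref{select} to $x/|x_{k_0}|$. For the resulting $k$ we have $x_k\beta_k\ne0$. By \eqref{bohr}, \eqref{g}, \eqref{sel2} and $e^{-\rho_k}\le|\beta_k|$,
\[
|x_k\beta_k|\le C\lambda_k^2e^{-\varepsilon\lambda_k^\sigma}|x_k\beta_k|,
\]
which is impossible for large $k_0$. So $a$ has finite support. If $a\neq0$, let $k$ be the largest index with $a_k\ne0$. Then \eqref{bohr} gives $\beta_k=0$, although $k\notin\mathcal N$. This contradicts (R).
\end{proof}

\subsubsection{A lower bound at high frequency}

Set $\gamma=\sigma^2/2$.

\begin{lem}\label{filter}
There exist $\Lambda_0\ge1$ and $C>0$ with the following property. Let $a\ne0$ be finitely supported, let $t\ge S$, and suppose that $\mm(t)=|a_{k_0}|e^{\lambda_{k_0}t}$ with $\Lambda:=\lambda_{k_0}\ge\Lambda_0$. Then
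\[
\max_{|s|\le\Lambda^{-\gamma}}|F(t+is)|\ge e^{-C\Lambda^\sigma}\mm(t).
\]
\end{lem}

\begin{proof}
We may assume $\mm(t)=1$, so that $|x_l|\le1$ for all $l$. Let $k$ be given by Lemma \ref{select}, and put
\[
D=\lambda_k^\sigma,\qquad Q=\lceil2K_1D\rceil,\qquad L=Q\lambda_k^\gamma .
\]
Below, $o(D)$ refers to $\Lambda\to\infty$ and is uniform in $a$, $c$ and $t$. We construct a Fourier multiplier that extracts the term $x_k\beta_k$ from \eqref{vert}.

Let $Z$ be the set of pairs $(l,m)\ne(k,j)$ that satisfy the three conditions
\begin{equation}\label{Z}
S_2\omega_m\le K_1D,\qquad |\xi_{lm}|\le eL,\qquad \big(l\le k\ \text{ or }\ |\xi_{lm}|\ge1\big).
\end{equation}
By \eqref{count}, the first condition allows at most $CD^{1-\sigma}=CD\lambda_k^{-2\gamma}$ values of $m$. The first two imply $|\lambda_l-\lambda_k|\le CL$, which allows at most $C\lambda_k^\gamma$ values of $l$. Thus $q:=\#Z\le CD\lambda_k^{-\gamma}$. It follows that $(q+2)\log(2L)=o(D)$, and that $q+2\le Q/2$ for large $\Lambda$.

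Since $\xi_{lm}\ne0$ on $Z$, we can define
\[
G(\xi)=\Big(\frac{\sin(\xi/L)}{\xi/L}\Big)^{Q}\prod_{(l,m)\in Z}\Big(1-\frac\xi{\xi_{lm}}\Big).
\]
Then $G(0)=1$, and $G(\xi_{lm})=0$ for $(l,m)\in Z$. On $Z$ we have $|\xi_{lm}|\ge\min\{1,\omega_{j+1}\}$, except possibly when $m=j$ and $l<k$, in which case $|\xi_{lm}|=\lambda_k-\lambda_l$. By the definition of $\rho_k$,
\[
\prod_Z\max\{1,|\xi_{lm}|^{-1}\}\le C^q|\beta_k|e^{\rho_k}.
\]
Using $1+|\xi|\le2\max\{L,|\xi|\}$, we deduce that, for real $\xi$,
\begin{equation}\label{G}
(1+|\xi|)^2|G(\xi)|\le|\beta_k|\,e^{\rho_k+o(D)}\min\{1,L/|\xi|\}^{Q/2}.
\end{equation}
Together with \eqref{g}, this gives
\[
|x_lg_{lm}G(\xi_{lm})|\le\pi_{lm}|\beta_k|e^{\rho_k+o(D)}\,Y_{lm},\qquad
Y_{lm}:=|x_l|e^{-S_2\omega_m}\min\{1,L/|\xi_{lm}|\}^{Q/2}.
\]

Let $(l,m)\notin Z\cup\{(k,j)\}$. If the first or the second condition in \eqref{Z} fails, then $Y_{lm}\le e^{-K_1D}\le|x_k|e^{-\rho_k-\varepsilon D}$, by \eqref{sel1}. If the third fails, then $l>k$ and $\omega_m>\lambda_l-\lambda_k-1$, so that $Y_{lm}\le e^{S_2}|x_k|e^{-\rho_k-\varepsilon D}$, by \eqref{sel2}. Consequently, for large $\Lambda$,
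\begin{equation}\label{rest}
\sum_{(l,m)\ne(k,j)}|x_lg_{lm}G(\xi_{lm})|\le e^{-\varepsilon D+o(D)}|x_k\beta_k|\le\tfrac12|x_k\beta_k| .
\end{equation}

The function $G$ is entire, of exponential type $Q/L=\lambda_k^{-\gamma}\le\Lambda^{-\gamma}$. By the Paley--Wiener theorem and \eqref{G}, we can write $G(\xi)=\int\phi(s)e^{i\xi s}ds$, where $\phi$ is supported in $|s|\le\Lambda^{-\gamma}$ and $\norm\phi_{L^1}\le2\norm\phi_\infty\le|\beta_k|e^{\rho_k+o(D)}$. Integrate \eqref{vert} against $\phi$ and use \eqref{rest}:
\[
\tfrac12|x_k\beta_k|\le|\beta_k|e^{\rho_k+o(D)}\max_{|s|\le\Lambda^{-\gamma}}|F(t+is)| .
\]
The conclusion follows from \eqref{sel1}.
\end{proof}

\subsubsection{Observability on short intervals}

\begin{prop}\label{obs}
There exist $\kappa,T_0>0$ such that
\[
\mm(s)\le e^{1/\tau^\kappa}\int_s^{s+\tau}|F(t)|\,dt
\]
whenever $[s,s+\tau]\subset[S,T]$, $0<\tau\le T_0$, $c$ satisfies \eqref{c}, and $a$ is finitely supported and vanishes on $\mathcal N$.
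\end{prop}

\begin{proof}
Let $a\ne0$. The function $\log\mm$ is nondecreasing, convex and piecewise affine. Its right derivative $\Lambda(t)$ is nondecreasing, and equals the largest $\lambda_k$ for which $|a_k|e^{\lambda_kt}=\mm(t)$. Put
\[
\delta=\tfrac12\min\{\gamma,1-\sigma\},\qquad\Lambda_\tau=\tau^{-2/\delta}.
\]
Throughout, $\tau$ is smaller than a constant independent of $a$, $c$ and $s$.

\emph{Case 1: $\Lambda(s+\tau/2)\ge\Lambda_\tau$.} The intervals
\[
\{t\in[s+\tau/2,s+\tau):\ 2^i\Lambda_\tau\le\Lambda(t)<2^{i+1}\Lambda_\tau\},\qquad i\ge0,
\]
have total length $\tau/2$, whereas $\sum_i(2^i\Lambda_\tau)^{-\delta}=C\tau^2<\tau/2$. So there are $\Lambda\ge\Lambda_\tau$ and a subinterval of $[s,s+\tau]$, of length at least $\Lambda^{-\delta}$, on which $\Lambda\le\Lambda(\cdot)<2\Lambda$. Let $t$ be its midpoint and let $h=\Lambda^{-\gamma}$. Since $6h<\Lambda^{-\delta}/2$, we have
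\[
\mm(t+6h)\le e^{12\Lambda^{1-\gamma}}\mm(t),\qquad \mm(t)\ge e^{\Lambda^{1-\delta}/2}\,\mm(s).
\]
By \eqref{upper}, $|F|\le e^{C\Lambda^{1-2\delta}}\mm(t)$ on the disc $|z-t|\le5h$. By Lemma \ref{filter}, $|F|\ge e^{-C\Lambda^{1-2\delta}}\mm(t)$ at some point of the disc $|z-t|\le h$. Lemma \ref{small}(i) then gives
\[
\int_s^{s+\tau}|F|\ge e^{-C\Lambda^{1-2\delta}}\mm(t)\ge e^{\Lambda^{1-\delta}/2-C\Lambda^{1-2\delta}}\mm(s)\ge\mm(s).
\]

\emph{Case 2: $\Lambda(s+\tau/2)<\Lambda_\tau$.} Normalize $\mm(S)=1$. Then $\mm(s)\le\mm(s+\tau/2)\le e^{T\Lambda_\tau}$. By \eqref{upper}, $|F|\le e^{C\Lambda_\tau}$ in the strip $\Omega=\{S/4<\re z<s+\tau/4\}$. We claim that
\begin{equation}\label{zstar}
|F(z_*)|\ge e^{-C\Lambda_\tau}\quad\text{for some }z_*\in[S/2,3S/4]\cup(S+i[-1,1]).
\end{equation}
If $\Lambda(S)\ge\Lambda_0$, this follows from Lemma \ref{filter}, because $\Lambda(S)<\Lambda_\tau$.

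If $\Lambda(S)<\Lambda_0$, consider the set of all pairs $(a,c)$, with $a$ not necessarily finitely supported, such that $c$ satisfies \eqref{c}, $a$ vanishes on $\mathcal N$, and $|a_l|e^{\lambda_lS}\le1$ for all $l$, with equality for some $l$ with $\lambda_l<\Lambda_0$. This set contains our pair, and it is compact for coordinatewise convergence. On it, $\max_{[S/2,3S/4]}|F|$ is continuous by dominated convergence, and positive by Lemma \ref{uc}. It therefore has a positive minimum, which proves \eqref{zstar}.

Now apply Lemma \ref{small}(ii) to $e^{-C\Lambda_\tau}F$ in $\Omega$, with $\eta=\tau/8$. The width of $\Omega$ lies between $3S/4$ and $T$, and we obtain
\[
\int_s^{s+\tau/8}|F|\ge\exp\big(-C\Lambda_\tau\tau^{-\kappa_0}\big).
\]
Since $\mm(s)\le e^{T\Lambda_\tau}$, the proposition follows with $\kappa=\kappa_0+2/\delta+1$.
\end{proof}

\subsubsection{Conclusion}

Let $s$, $\tau$ and $a$ be as in Proposition \ref{obs}. Applying that result on $[s+\tau/2,s+\tau]$, we find
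\[
\Big(\sum_la_l^2e^{2\lambda_ls}\Big)^{1/2}\le C\tau^{-1/2}\mm(s+\tau/2)\le e^{C/\tau^\kappa}\norm F_{L^1(s,s+\tau)} .
\]
So, for $y_0\in X_0$, the linear form $F\mapsto\sum_la_le^{\lambda_ls}\langle y_0,\varphi_l\rangle$ is well defined on a subspace of $L^1(s,s+\tau)$, with norm at most $e^{C/\tau^\kappa}\norm{y_0}$. By the Hahn--Banach theorem, it is represented by some $\tilde p\in L^\infty(s,s+\tau)$ that obeys the same bound. In view of \eqref{dual}, the control $p=e^{\lambda_jt}\tilde p$ satisfies
\[
\int_s^{s+\tau}p(t)e^{\lambda_lt}\langle B\bar u(t),\varphi_l\rangle\,dt=e^{\lambda_ls}\langle y_0,\varphi_l\rangle
\]
for $l\notin\mathcal N$. For $l\in\mathcal N$ both sides vanish. These identities say that the solution of \eqref{lin} vanishes at $s+\tau$. Thus Proposition \ref{iter} applies, with constants that do not depend on $c$. It gives Theorem \ref{main} with $r=e^{-3\Gamma}/R$ and $K=Re^\Gamma$. \qed

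\subsection{Proofs of Corollary \ref{cor} and Theorem \ref{eig}}

A control $p$ drives \eqref{linj} to zero in time $\tau$ if and only if
\begin{equation}\label{mom}
\beta_l\,\hat p(\lambda_l)=\langle y_0,\varphi_l\rangle\quad\forall l,\qquad\text{where }\ \hat p(\lambda):=\int_0^\tau p(t)e^{\lambda t}dt .
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{sep}, for large $k$ the sum in the definition of $\rho_k$ has fewer than $M$ nonzero terms. In case (b) this gives $\rho_k=O(\log\lambda_k)$, so (R) holds and $T_*=0$.

In case (a), use \eqref{mom} with $y_0=\varphi_k$, for each $k$. It shows that no $\beta_k$ vanishes, that $\hat p(\lambda_k)=1/\beta_k$, and that $\hat p(\lambda_l)=0$ for $l\ne k$. Hence the eigenvalues are simple. For large $k$ take $\tau=\lambda_k^{-1/2}$. By \eqref{cost}, $|\hat p|$ and $|\hat p'|$ are at most $e^{(\nu+1)\sqrt{\lambda_k}}$ on $[0,\lambda_k]$. Therefore
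\[
|\beta_k|^{-1}\le\min\{1,\lambda_k-\lambda_{k-1}\}\,e^{(\nu+1)\sqrt{\lambda_k}} .
\]
Since $|\beta_k|\le C\sqrt{\lambda_k}$, it follows that $\rho_k=O(\sqrt{\lambda_k})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{eig}]
We may assume $T\le1$. Let $\tau\le\min\{1,T_0\}$ and $\chi=\frac2\tau\mathbf 1_{(0,\tau/2)}$, so that $\hat\chi(\lambda_l)\ge1$. Given $y_0\in X$, let $p_1$ drive $\sum_l\hat\chi(\lambda_l)^{-1}\langle y_0,\varphi_l\rangle\varphi_l$ to zero in time $\tau/2$, with $\norm{p_1}_{L^2}\le e^{2\nu/\tau}\norm{y_0}$, and extend it by zero. Then $p_2=\chi*p_1$ is supported in $[0,\tau]$ and satisfies \eqref{mom}. Moreover,
\[
\norm{p_2}_\infty\le\sqrt{2/\tau}\;e^{2\nu/\tau}\norm{y_0}.
\]
The control $e^{\lambda_jt}p_2(t-s)$ drives \eqref{lin} to zero when $\bar u=\psi_j$. It remains to apply Proposition \ref{iter} with $S=0$ and $\kappa=1$.
\end{proof}

\section{A semi-global result}\label{Semi}

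The semi-global theorems of \cite{acu} steer a thin strip to $\psi_1$, and a datum $u_0\notin\varphi_1^\perp$ to one particular multiple of $\psi_1$. Because the radius in Theorem \ref{main} is uniform on cones, we can let both the datum and the target range over a half-space.

\begin{thm}\label{global}
Assume \eqref{ipA}, \eqref{ipB}, \emph{(G)} and \emph{(R)} with $j=1$. For all $R\ge1$ and $\eta>0$ there is $T_{R,\eta}>0$ with the following property. Suppose that $u_0-\bar u_0\in X_0$, that $\langle u_0,\varphi_1\rangle\langle\bar u_0,\varphi_1\rangle>0$, and that
\[
\max\{\norm{u_0},\norm{\bar u_0}\}\le R\min\{|\langle u_0,\varphi_1\rangle|,|\langle\bar u_0,\varphi_1\rangle|\}.
\]
Then there is an admissible control with $\norm p_\infty\le\eta$ such that $u(t;u_0,p)=e^{-tA}\bar u_0$ for all $t\ge T_{R,\eta}$.
\end{thm}

\begin{proof}
Let $r$ and $K$ be given by Theorem \ref{main} for $R$ and $T=T_*+1$. Choose an integer $n$ with $2R/n\le\min\{r,\eta/K\}$, and put $z_i=u_0+\frac in(\bar u_0-u_0)$ for $0\le i\le n$. We have $\norm{e^{-sA}x}\le e^{-\lambda_1s}\norm x$ and $\langle e^{-sA}x,\varphi_1\rangle=e^{-\lambda_1s}\langle x,\varphi_1\rangle$. Hence, for all $s\ge0$ and $i<n$,
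\[
e^{-sA}z_{i+1}\in\mathcal C_1(R),\qquad\norm{e^{-sA}(z_i-z_{i+1})}\le\frac{2R}n\norm{e^{-sA}z_{i+1}},
\]
and $e^{-sA}(z_i-z_{i+1})\in X_0$. On $[iT,(i+1)T]$, Theorem \ref{main} therefore steers $e^{-iTA}z_i$ to $e^{-(i+1)TA}z_{i+1}$ with a control bounded by $\eta$. Take $T_{R,\eta}=nT$, and $p=0$ afterwards.
\end{proof}

The sign condition cannot be removed in general. Indeed, if $Bx=\langle x,\varphi_1\rangle\sum_kk^{-1}\varphi_k$, then the sign of $\langle u(t),\varphi_1\rangle$ is constant for every control.

\section{Optimality of the assumptions}\label{Sharp}

In this section $B$ is bounded on $X$, so \eqref{u} has a unique mild solution for every $p\in L^1(0,T)$.

\begin{thm}\label{sharp}
Let $\Theta\in(0,\infty]$. There exist an operator $A$ satisfying \eqref{ipA}, a bounded operator $B$, and a vector $\phi\perp\varphi_1$ with the following properties.
\begin{itemize}
\item[(a)] The pair $\{A,B\}$ is $1$-null controllable in every time, with cost \eqref{cost}.
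\item[(b)] Let $\bar u_0=\varphi_1+\varepsilon\phi$ and $u_0=\bar u_0+\eta\varphi_2$, with $0<\varepsilon\le1$ and $\eta\ne0$. If $0<T<\Theta$, then no $p\in L^1(0,T)$ gives $u(T;u_0,p)=e^{-TA}\bar u_0$.
\item[(c)] If $\Theta<\infty$, then \emph{(G)} and \emph{(R)} hold with $j=1$ and $\sigma=1/2$, and $T_*=\Theta$.
\end{itemize}
\end{thm}

Thus, for each positive value of $T_*$, there is a system whose minimal time in Theorem \ref{main} is exactly $T_*$, although it is locally controllable to $\psi_1$ in any time. The case $\Theta=\infty$ shows that \eqref{cost} alone does not give controllability to trajectories, even in large time and for targets arbitrarily close to $\psi_1$.

\subsection{A family of systems}

Let $\Sigma$ be an infinite set of nonnegative integers that contains $0$ and $1$. Let $X=\ell^2(\Sigma)$, with canonical basis $(e_\lambda)$, and let $Ae_\lambda=\lambda e_\lambda$. Thus $\varphi_1=e_0$ and $\varphi_2=e_1$. We write $x^{(\lambda)}=\langle x,e_\lambda\rangle$.

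Choose disjoint sets $\Sigma_c,\mathcal D\subset\Sigma\setminus\{0,1\}$ and a map $d:\Sigma_c\to\mathcal D$ such that $\lambda-d(\lambda)\in\Sigma$, and $d(\lambda)=o(\lambda)$ as $\lambda\to\infty$. Choose $(b_\lambda)\in\ell^2(\Sigma)$ with $b_0=b_1=1$, with $b_d=-1/d$ for $d\in\mathcal D$, and with $b_\lambda>0$ otherwise. Define
\[
Bx=x^{(0)}\sum_{\lambda\in\Sigma}b_\lambda e_\lambda-\sum_{\lambda\in\Sigma_c}\frac{x^{(d(\lambda))}}\lambda\,e_\lambda,\qquad
\phi=\sum_{d\in\mathcal D}\frac{e_d}d .
\]
Then $B$ is bounded and $\beta_k=b_{\lambda_k}$.

Let $u_0,\bar u_0$ be as in (b), and suppose that some $p\in L^1(0,T)$ gives $u(T)=e^{-TA}\bar u_0$. The function $f=u^{(0)}$ solves $f'=-pf$, so it is positive, and $f(0)=f(T)=1$. It is not constant, because $u_0\ne\bar u_0$ forces $p\ne0$. For real $\lambda\ge0$ put
\[
I(\lambda)=\int_0^Tf'e^{\lambda t}dt=-\lambda\int_0^T(f-1)e^{\lambda t}dt,\qquad
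E(\lambda)=\lambda\int_0^T(f-1-\log f)\,e^{\lambda t}dt .
\]
Note that $E(\lambda)\ge E(1)>0$ for $\lambda\ge1$.

\begin{lem}\label{chain}
We have $I(\lambda)=0$ for $\lambda\in\Sigma\setminus(\Sigma_c\cup\{1\})$. For all large $\lambda\in\Sigma_c$, with $d=d(\lambda)$,
\begin{equation}\label{ch}
I(\lambda)\ge\frac{\varepsilon}{\lambda\,d\,b_\lambda}\big(I(\lambda-d)+E(\lambda-d)\big).
\end{equation}
\end{lem}

\begin{proof}
For $\lambda\notin\Sigma_c$ we have $(e^{\lambda t}u^{(\lambda)})'=b_\lambda f'e^{\lambda t}$, which gives the first claim. For $d\in\mathcal D$, the same equation gives
\[
u^{(d)}=\frac1d\big(\varepsilon e^{-dt}-(f-g)\big),\qquad\text{where }\ g'=d\,(f-g),\quad g(0)=1 .
\]
The final condition implies $g(T)=f(T)$. Moreover $\min f\le g\le\max f$, so $x=\log(f/g)$ is bounded independently of $d$.

For $\lambda\in\Sigma_c$ we have $(e^{\lambda t}u^{(\lambda)})'=e^{\lambda t}(b_\lambda f'+\lambda^{-1}pu^{(d)})$, and $u^{(\lambda)}$ vanishes at $0$ and at $T$. Hence
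\[
\lambda\,d\,b_\lambda I(\lambda)=-\varepsilon\int_0^Tp\,e^{(\lambda-d)t}dt+\int_0^Tp\,(f-g)e^{\lambda t}dt .
\]
Since $-p=f'-(f-1-\log f)'$, the first term on the right equals $\varepsilon\big(I(\lambda-d)+E(\lambda-d)\big)$. For the second, consider
\[
H=f-g-g\log(f/g)=g\,(e^x-1-x).
\]
This function vanishes at $0$ and at $T$, and $H'=-p(f-g)-d\,g\,x(e^x-1)$. Therefore
\[
\int_0^Tp\,(f-g)e^{\lambda t}dt=\int_0^Tg\,\big[\lambda(e^x-1-x)-d\,x(e^x-1)\big]e^{\lambda t}dt .
\]
On a bounded range of $x$ we have $x(e^x-1)\le C(e^x-1-x)$. So the last integral is nonnegative as soon as $\lambda\ge Cd(\lambda)$.
\end{proof}

To check (a) we use the following instance of the moment method of \cite{fr}. It is proved in Appendix \ref{App}.

\begin{lem}\label{costlem}
Put $\mu_k=1+\lambda_k$ and $\beta_k=\langle B\varphi_1,\varphi_k\rangle$. Suppose that, for some $c,C>0$ and all $k$,
\[
\mu_k\ge ck^2,\qquad|\beta_k|\ge e^{-C\sqrt{\mu_k}},\qquad
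\Pi_k:=\prod_{l\ne k,\ \mu_l<2\mu_k}\frac{|\mu_l-\mu_k|}{2\mu_k}\ge e^{-C\sqrt{\mu_k}} .
\]
Then $\{A,B\}$ is $1$-null controllable in every time, with cost \eqref{cost}.
\end{lem}

\subsection{Proof of Theorem \ref{sharp}}

\subsubsection{Case $\Theta<\infty$}

Let $\zeta_0=3$ and $\zeta_{i+1}=\zeta_i+d_i$, where $d_i$ is the power of $2$ with $\sqrt{\zeta_i}<d_i\le2\sqrt{\zeta_i}$. The $\zeta_i$ are odd, and $\frac13\le\sqrt{\zeta_{i+1}}-\sqrt{\zeta_i}\le1$. Take
\[
\mathcal D=\{2^n:n\ge1\},\qquad\Sigma=\{0,1\}\cup\mathcal D\cup\{\zeta_i:i\ge0\},\qquad
\Sigma_c=\{\zeta_i:\ i\ge1\text{ is not a factorial}\}.
\]
Set $d(\zeta_i)=d_{i-1}$, $b_{\zeta_0}=1$, and $b_{\zeta_i}=e^{-\Theta d_{i-1}}$ for $i\ge1$.

An interval of length one contains a bounded number of the points $\sqrt{\lambda_k}$, so (G) holds with $\sigma=1/2$. The eigenvalues are distinct integers, so $\rho_k=\log(1/|\beta_k|)=O(\sqrt{\lambda_k})$, and (R) holds. The contributions of the $\zeta_i$ to a sum of consecutive $\rho_k$ telescope, and we get
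\[
\rho_k+\dots+\rho_{k+n-1}\le\Theta(\lambda_{k+n}-\lambda_k)+2\Theta\sqrt{\lambda_k}+n\log\lambda_{k+n}.
\]
Divide by $\lambda_{k+n}-\lambda_k$ and use \eqref{sep}. Letting $k\to\infty$ and then $n\to\infty$, we obtain $T_*\le\Theta$.

We have $|\mu_l-\mu_k|\ge1$ for $l\ne k$, and $|\mu_l-\mu_k|\ge c|l-k|\sqrt{\mu_k}$ for $|l-k|\ge M$. Let $n_1$ and $n_2$ be the numbers of factors of $\Pi_k$ with $l<k$ and with $l>k$, and let $x=2\sqrt{\mu_k}/c$. Then
\[
\Pi_k\ge(C\mu_k)^{-2M}\,\frac{n_1!}{x^{n_1}}\,\frac{n_2!}{x^{n_2}}\ge(C\mu_k)^{-2M}e^{-2x}.
\]
Lemma \ref{costlem} gives (a).

Suppose now that a control as in (b) exists for some $T>0$. Let $i=n!$ and $i'=(n+1)!-1$, with $n$ large. Then $I(\zeta_i)=0$, and \eqref{ch} applies to $\zeta_{i+1},\dots,\zeta_{i'}$. Iterating it, we find
\[
I(\zeta_{i'})\ge E(1)\big(\varepsilon\zeta_{i'}^{-2}\big)^{i'}e^{\Theta(\zeta_{i'}-\zeta_i)}=e^{(\Theta-o(1))\zeta_{i'}},
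\]
because $i'\le3\sqrt{\zeta_{i'}}$ and $\zeta_i=o(\zeta_{i'})$. On the other hand, $|I(\lambda)|\le\norm{f'}_{L^1}e^{T\lambda}$. Hence $T\ge\Theta$, which proves (b). Finally, (b) and Theorem \ref{main} imply $T_*\ge\Theta$, and (c) follows.

\subsubsection{Case $\Theta=\infty$}

Let $L_n=\lfloor2^{n/2}/n\rfloor$. Take $\mathcal D=\{2\}$ and
\[
\Sigma=\{0,1,2\}\cup\{2^n+2i:\ n\ge4,\ 0\le i\le L_n\}.
\]
Let $\Sigma_c$ consist of the points $2^n+2i$ with $1\le i\le L_n$, and let $b_\lambda=e^{-\sqrt\lambda}$ for $\lambda>2$. For $W\ge2$ there are at most $C\sqrt W/\log W$ eigenvalues below $W$. Each factor of $\Pi_k$ is at least $1/(2\mu_k)$. So Lemma \ref{costlem} gives (a).

Suppose that a control as in (b) exists for some $T>0$. Let $\Lambda=2^n$ be large. Since $I(\Lambda)=0$, applying \eqref{ch} $L_n$ times gives
\[
I(\Lambda+2L_n)\ge\Big(\frac{\varepsilon e^{\sqrt\Lambda}}{4\Lambda}\Big)^{L_n}E(\Lambda)\ge e^{\Lambda/(2n)}E(\Lambda).
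\]
As $f$ is bounded, $(f-1)^2\le C(f-1-\log f)$. The Cauchy--Schwarz inequality then yields
\[
|I(\Lambda+2L_n)|\le2\Lambda e^{2L_nT}\int_0^T|f-1|e^{\Lambda t}dt\le C\Lambda e^{2L_nT}E(2\Lambda)^{1/2}.
\]
Thus $\ell_n=2^{-n}\log E(2^n)$ satisfies $\ell_{n+1}\ge\ell_n+\frac1{4n}$ for large $n$, and so $\ell_n\to\infty$. But $E(\lambda)\le Ce^{T\lambda}$ implies $\limsup\ell_n\le T$. This contradiction proves (b). \qed

\section{Applications}\label{Appl}

In this section $X=L^2(0,1)$. In each example we use Corollary \ref{cor}(b), so that $T_*=0$.

\subsection{Fokker--Planck equation}

Consider
\begin{equation}\label{FP}
u_t-u_{xx}+p(t)(\mu(x)u)_x=0,\qquad x\in(0,1).
\end{equation}

\emph{Perfectly reflecting walls.} The boundary condition is $u_x-p(t)\mu u=0$ at $x=0$ and $x=1$. It is set aside in \cite{acu}, because it makes the domain of the generator depend on the control. In weak form, however, the problem is \eqref{u}, where $A$ is the Neumann Laplacian, $V=H^1(0,1)$ and
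\[
\langle Bv,w\rangle=-\int_0^1\mu\,v\,w'\,dx .
\]
This operator satisfies \eqref{ipB} for $\mu\in L^\infty(0,1)$. We have $\varphi_1=1$, $\varphi_{k+1}=\sqrt2\cos(k\pi x)$ and $\lambda_{k+1}=k^2\pi^2$. Hence (G) holds, $1\in\mathcal N$, and
\[
\beta_{k+1}=\sqrt2\,k\pi\int_0^1\mu(x)\sin(k\pi x)\,dx .
\]
If these numbers are all nonzero, $X_0$ is the space of functions with zero mean. Theorems \ref{main} and \ref{global} give the following result.

\begin{cor}
Let $\mu\in L^\infty(0,1)$ satisfy $|\int_0^1\mu\sin(k\pi x)dx|\ge bk^{-q}$ for some $b,q>0$ and all $k\ge1$; an example is $\mu(x)=x$. Consider \eqref{FP} with perfectly reflecting walls, and let $\bar u_0\in L^2(0,1)$ be a probability density.
\begin{itemize}
\item[(a)] For every $T>0$, each probability density sufficiently close to $\bar u_0$ in $L^2$ can be steered to $e^{-TA}\bar u_0$ in time $T$.
\item[(b)] For every $\eta>0$, each probability density in $L^2$ can be steered in finite time onto the trajectory $e^{-tA}\bar u_0$, with $\norm p_\infty\le\eta$.
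\end{itemize}
\end{cor}

\emph{Absorbing walls.} Now $A$ is the Dirichlet Laplacian and $\varphi_k=\sqrt2\sin(k\pi x)$. For $\mu(x)=x$ and $Bv=(xv)'$,
\[
\langle B\varphi_j,\varphi_j\rangle=\frac12,\qquad
\langle B\varphi_j,\varphi_k\rangle=(-1)^{j+k+1}\frac{2jk}{k^2-j^2}\quad(k\ne j).
\]
So \eqref{usual} holds for every $j$. Every nonzero $\bar u_0$ belongs to some cone $\mathcal C_j(R)$. Therefore the equation is locally exactly controllable, in any time, to \emph{every nonzero} free trajectory.

\subsection{Control of the diffusion coefficient}

Consider $u_t-\big((1+p(t)x^2)u_x\big)_x=0$ with Dirichlet conditions. Here $\langle Bv,w\rangle=\int_0^1x^2v'w'dx$, so $B$ has the same order as $A$. We have $\langle B\varphi_j,\varphi_j\rangle>0$ and
\[
\langle B\varphi_j,\varphi_k\rangle=(-1)^{j+k}\frac{4jk(k^2+j^2)}{(k^2-j^2)^2}\quad(k\ne j).
\]
Again, local exact controllability holds in any time, to every nonzero free trajectory.

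\subsection{Classical, fractional and degenerate heat equations}

Let $A$ be the $s$-th power of the Dirichlet Laplacian, with $s>1/2$, and let $Bv=x^2v$. Then $\lambda_k=(k\pi)^{2s}$, so (G) holds with $M=1$ and $\sigma=1-\frac1{2s}$. Moreover $\langle B\varphi_j,\varphi_j\rangle>0$ and
\[
\langle B\varphi_j,\varphi_k\rangle=(-1)^{j+k}\frac{8jk}{\pi^2(k^2-j^2)^2}\quad(k\ne j).
\]
The same conclusion follows. The case $s=1$ is the bilinear heat equation.

Finally, \eqref{usual} is verified for the ground state in \cite[Section 5]{acu} for several other equations, including degenerate ones. For each of them, Theorem \ref{main} gives local exact controllability, in any time, to every free trajectory that is not orthogonal to the ground state. Theorem \ref{global} applies to them as well.

\appendix
\section{Proofs of two auxiliary lemmas}\label{App}

\begin{proof}[Proof of Lemma \ref{small}]
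(i) By scaling, let $z_0=0$ and $h=1$. Put $\epsilon=\int_{-1/2}^0|f|\le\frac12$; we may assume $\epsilon>0$. Given $n\ge1$, averaging provides points $x_i=x_0+\frac i{2n}\in[-\frac12,0]$, $0\le i<n$, with $\sum_i|f(x_i)|\le2n\epsilon$. For $|z|\le1$, the Lagrange basis polynomials at these nodes are bounded by
\[
\frac{(3n)^{n-1}}{i!\,(n-1-i)!}\le(6e)^n .
\]
Hermite's formula on the circle of radius $5$ bounds the interpolation error by $\frac54\,3^{-n}$. Hence $|f(z)|\le81^n\epsilon+2\cdot3^{-n}$. Choose $n=\lceil\log(1/\epsilon)/\log243\rceil$.

(ii) Let $h(z)=\frac16\dist(z,\partial\Omega)$. Join $z_1=s_1-\eta$ to $z_*$ by moving horizontally to the middle line of $\Omega$, then along that line, and then horizontally again. Along this path we can choose points $z_1,\dots,z_n=z_*$ with $|z_{i+1}-z_i|\le h(z_i)/4$ and $n\le C(w_0,w_1)\log(1/\eta)$.

Let $\epsilon_i$ be the maximum of $|f|$ on the disc $|z-z_i|\le h(z_i)$, and let $\epsilon_0=\frac6\eta\int_{s_1-2\eta}^{s_1-\eta}|f|$. The $i$-th disc contains the segment $[z_{i+1}-h(z_{i+1})/2,\,z_{i+1}]$. So (i) gives $\epsilon_{i+1}\le83\,\epsilon_i^{1/5}$ for $0\le i<n$, and thus $\epsilon_{i+1}/300\le(\epsilon_i/300)^{1/5}$. It follows that $\epsilon_0\ge(|f(z_*)|/300)^{5^n}$. Finally, $5^n\le\eta^{-\kappa_0}$ for a suitable $\kappa_0$.
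\end{proof}

\begin{proof}[Proof of Lemma \ref{costlem}]
Let $P_k(z)=\prod_{l\ne k}(1-z/\mu_l)=\sum_n\pi_{k,n}z^n$. Comparison with
\[
\prod_{l\ge1}\Big(1+\frac z{cl^2}\Big)=\frac{\sinh(\pi\sqrt{z/c})}{\pi\sqrt{z/c}}
\]
gives $|\pi_{k,n}|\le C_2^n/(2n)!$, where $C_2=\pi^2/c$. Moreover,
\[
|P_k(\mu_k)|\ge\Pi_k\exp\Big(-2\mu_k\sum_{\mu_l\ge2\mu_k}\mu_l^{-1}\Big)\ge e^{-C\sqrt{\mu_k}} .
\]
Let $\tau\le1$ and $K=6C_2$. Put $\chi(t)=\exp(-\frac Kt-\frac K{\tau-t})$ on $(0,\tau)$, and $\chi=0$ elsewhere. For $0<t\le\tau/2$, Cauchy's estimate on the circle $|z-t|=t/2$ gives
\[
|\chi^{(n)}(t)|\le n!\,(2/t)^ne^{-2K/(3t)}\le(n!)^2(3/K)^n .
\]
By symmetry, the last bound holds for all $t$. Hence $\chi_k=\sum_n(-1)^n\pi_{k,n}\chi^{(n)}$ satisfies $|\chi_k|\le2$. Integration by parts gives $\int\chi_ke^{\mu t}dt=P_k(\mu)\int\chi e^{\mu t}dt$. So the functions
\[
q_k(t)=\frac{e^t\chi_k(t)}{\beta_kP_k(\mu_k)\int_0^\tau\chi(s) e^{\mu_ks}ds}
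\]
satisfy $\beta_l\,\hat q_k(\lambda_l)=\delta_{kl}$. Restricting the integral in the denominator to $[\tau/3,2\tau/3]$, we obtain, for a suitable $\nu$,
\[
\sum_k\norm{q_k}_\infty\le\frac C\tau\,e^{6K/\tau}\sum_ke^{C\sqrt{\mu_k}-\mu_k\tau/3}\le e^{\nu/\tau}.
\]
The control $p=\sum_k\langle y_0,\varphi_k\rangle q_k$ solves \eqref{mom} with the required bound. For $\tau>1$, extend by zero the control built for time $1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{acue} F. Alabau-Boussouira, P. Cannarsa, C. Urbani, Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control, \emph{NoDEA Nonlinear Differential Equations Appl.} 29 (2022); arXiv:2105.05732.
\bibitem{acu} F. Alabau-Boussouira, P. Cannarsa, C. Urbani, Bilinear control of evolution equations with unbounded lower order terms. Application to the Fokker--Planck equation, \emph{C. R. Math.} 362 (2024), 511--545; arXiv:2303.04465.
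\bibitem{abgt} F. Ammar Khodja, A. Benabdallah, M. Gonz\'alez-Burgos, L. de Teresa, Minimal time for the null controllability of parabolic systems: the effect of the condensation index of complex sequences, \emph{J. Funct. Anal.} 267 (2014), 2077--2151.
\bibitem{ae} J. Apraiz, L. Escauriaza, Null-control and measurable sets, \emph{ESAIM Control Optim. Calc. Var.} 19 (2013), 239--254.
\bibitem{bms} J. M. Ball, J. E. Marsden, M. Slemrod, Controllability for distributed bilinear systems, \emph{SIAM J. Control Optim.} 20 (1982), 575--597.
\bibitem{bm} K. Beauchard, F. Marbach, Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations, \emph{J. Math. Pures Appl.} 136 (2020), 22--91.
\bibitem{bbm} A. Benabdallah, F. Boyer, M. Morancey, A block moment method to handle spectral condensation phenomenon in parabolic control problems, \emph{Ann. H. Lebesgue} 3 (2020), 717--793.
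\bibitem{bd} R. Buffe, A. Duca, Small-time estimates for a real moment problem with two-term Weyl spectral law, arXiv:2406.17348.
\bibitem{cdu} P. Cannarsa, A. Duca, C. Urbani, Exact controllability to eigensolutions of the bilinear heat equation on compact networks, arXiv:2111.02250.
\bibitem{dol} S. Dolecki, Observability for the one-dimensional heat equation, \emph{Studia Math.} 48 (1973), 291--305.
\bibitem{dpu} A. Duca, E. Pozzoli, C. Urbani, On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories, arXiv:2407.10521.
\bibitem{dl} M. Duprez, P. Lissy, Bilinear local controllability to the trajectories of the Fokker--Planck equation with a localized control, arXiv:1909.02831.
\bibitem{fr} H. O. Fattorini, D. L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, \emph{Arch. Rational Mech. Anal.} 43 (1971), 272--292.
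\bibitem{hay} W. K. Hayman, The local growth of power series: a survey of the Wiman--Valiron method, \emph{Canad. Math. Bull.} 17 (1974), 317--358.
\bibitem{lm} J.-L. Lions, E. Magenes, \emph{Non-Homogeneous Boundary Value Problems and Applications}, Vol. I, Springer, 1972.
\bibitem{ltt} Y. Liu, T. Takahashi, M. Tucsnak, Single input controllability of a simplified fluid-structure interaction model, \emph{ESAIM Control Optim. Calc. Var.} 19 (2013), 20--42.
\bibitem{mar} F. Marbach, Time-iteration methods for controllability, arXiv:2602.19272.
\end{thebibliography}

\end{document}
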